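# Balanced Least Squares in Ill-Posed Models: When Noisy Inputs Beat Exact Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a linear model whose inputs are perturbed by unobserved Gaussian noise. The input noise covariance (positive definite) and the measurement noise variance are known, and errors are measured in the norm defined by that covariance. We first prove a finite-sample oracle inequality for Balanced Least Squares (BLS), valid for every design and every measurement noise with a finite fourth moment. For a design with exponentially decaying spectrum, it shows that BLS attains the minimax rate, without tuning, over a whole interval of smoothness classes. With exact inputs no estimator does so: the loss is at least logarithmic for Gaussian measurement noise, and polynomial for Student noise. We then consider Gaussian noises, at least two inputs, and any design whose rank is at most half the sample size. In this setting we determine, up to constants, the smallest size of a confidence set that is valid for all system responses, and we attain it with a variant of BLS. For rank deficient designs this size is infinite with exact inputs, whereas with noisy inputs it can match the classical minimax estimation rate.

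**Keywords**—*Balanced Least Squares (BLS), Errors in Variables (EIV), Berkson Errors, Ill-Posed Problems, Oracle Inequalities, Adaptive Confidence Sets.*

## I. INTRODUCTION: NOISY INPUTS AND ILL-POSED PROBLEMS

Consider a system with known input $\mathbf x\in\mathbb R^m$, unknown response $\mathbf h\in\mathbb R^m$, and output

$$y=(\mathbf x+\mathbf u)^T\mathbf h+n. \tag{1}$$

The input noise $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf C_{\mathbf u})$ is not observed. The measurement noise $n$ is independent of $\mathbf u$, with zero mean and variance $\sigma^2$. Both $\mathbf C_{\mathbf u}\succ\mathbf 0$ and $\sigma^2>0$ are known. After replacing $\mathbf h$ by $\mathbf C_{\mathbf u}^{1/2}\mathbf h$ and $\mathbf x$ by $\mathbf C_{\mathbf u}^{-1/2}\mathbf x$, we take $\mathbf C_{\mathbf u}=\mathbf I$. Errors are therefore measured in the norm defined by $\mathbf C_{\mathbf u}$, which for white input noise gives a multiple of the usual mean square error (MSE).

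Stacking $N$ independent observations gives $\mathbf y=\mathbf X\mathbf h+\mathbf e$, where the entries of $\mathbf e$ are i.i.d. For a candidate $\mathbf k$, the empirical and theoretical residual variances are

$$S(\mathbf k)=\frac1N\|\mathbf y-\mathbf X\mathbf k\|^2,\qquad v(\mathbf k)=\sigma^2+\|\mathbf k\|^2 .$$

We write $v=v(\mathbf h)$, $\mathbf R=\mathbf X^T\mathbf X/N$ and $\mathbf r=\mathbf X^T\mathbf y/N$. The Balanced Least Squares (BLS) estimate $\hat{\mathbf h}$ of Vía and Santamaría [1] is any solution of

$$\underset{\mathbf k}{\text{minimize}}\quad \frac{S(\mathbf k)}{v(\mathbf k)}+\log v(\mathbf k). \tag{2}$$

For Gaussian $n$, it is the maximum likelihood (ML) estimate.

BLS exploits the information about $\mathbf h$ that is carried by the residual variance. We ask how much this information is worth when $\mathbf R$ is ill-conditioned or singular. Our benchmark is the *exact-input model* $\mathbf y=\mathbf X\mathbf h+\mathbf n$, which has the same design and measurement noise but no input noise. The following remarks summarize what is known.

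*Remark 1:* The ML problem was also solved in [2], [3], and the Cramér–Rao bound is given in [3]. Multiple outputs are treated in [4] and rank deficient designs in [5]. The experiments in [5] indicate that input noise can be helpful in underdetermined problems, because it reveals $\|\mathbf h\|$. We are not aware of a previous proof that it lets an estimator achieve rates that no estimator achieves with exact inputs.

*Remark 2:* With exact inputs, the regularization parameter can be chosen from the data at no cost in rate if the spectrum of $\mathbf R$ decays polynomially [6]. If it decays exponentially, adaptation to unknown analytic smoothness has an unavoidable logarithmic cost [7], [8].

*Remark 3:* Reporting the error of an estimate is harder than achieving a small error. With exact inputs, confidence sets that are valid for all $\mathbf h$ have a minimum size that grows with the dimension [9]–[11]. The usual remedy is to assume a minimum smoothness or a self-similarity condition [11], [12]. In regression with a fully observed random design of known covariance, residuals can be used to measure the loss [13].

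*Remark 4:* Regularization by a known bound on $\|\mathbf h\|$ is Ivanov's method of quasi-solutions [14], [15]. Our results can be read as saying that, in (1), the data supply this bound. This differs from error-in-operator models [16], [17], where the operator is fixed and a noisy copy of it is observed.

We show that input noise can remove the obstacles in both Remark 2 and Remark 3. Section II bounds the MSE of BLS for every design (Theorem 1), and exhibits a design on which BLS adapts better than any estimator with exact inputs (Theorem 2). Section III determines the optimal size of confidence sets in both models, for Gaussian noises, $m\ge2$ and $\operatorname{rank}\mathbf X\le N/2$ (Theorem 3). Section IV gives two applications.

## II. BLS AS A REGULARIZATION METHOD

No assumption on $N$, $m$ or the rank of $\mathbf X$ is needed until Section II-C. The cost in (2) is continuous and coercive, so a minimizer exists.

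### A. Distance to the Regularized LS Path

For $\lambda>0$, define

$$\mathbf K=(\mathbf R+\lambda\mathbf I)^{-1},\qquad \mathbf h_\lambda=\mathbf K\mathbf r,\qquad F(\lambda)=(1-\lambda)\,v(\mathbf h_\lambda)-S(\mathbf h_\lambda).$$

Thus $\mathbf h_\lambda$ is a regularized least squares (LS) estimate, and $F(\lambda)$ measures the imbalance between its two residual variances. The following deterministic lemma shows that BLS is close to every such estimate that is nearly balanced.

*Lemma 1:* For every $\mathbf y$, every solution $\hat{\mathbf h}$ of (2), and every $\lambda>0$,

$$\|\hat{\mathbf h}-\mathbf h_\lambda\|^2\le|F(\lambda)|. \tag{3}$$

*Proof:* Setting the gradient of (2) to zero gives

$$(\mathbf R+\hat\lambda\mathbf I)\hat{\mathbf h}=\mathbf r,\qquad \hat\lambda=1-S(\hat{\mathbf h})/v(\hat{\mathbf h}). \tag{4}$$

The usual trust-region argument shows that $\mathbf R+\hat\lambda\mathbf I\succeq\mathbf 0$. Indeed, if $\|\mathbf k\|=\|\hat{\mathbf h}\|$, then

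$$0\le S(\mathbf k)-S(\hat{\mathbf h})=(\mathbf k-\hat{\mathbf h})^T(\mathbf R+\hat\lambda\mathbf I)(\mathbf k-\hat{\mathbf h}).$$

For $\hat{\mathbf h}\neq\mathbf 0$, the multiples of the vectors $\mathbf k-\hat{\mathbf h}$ are dense in $\mathbb R^m$. For $\hat{\mathbf h}=\mathbf 0$, the Hessian of (2) at the minimizer is $2(\mathbf R+\hat\lambda\mathbf I)/\sigma^2$.

Next, any pair $(\mu,\mathbf k)$ with $(\mathbf R+\mu\mathbf I)\mathbf k=\mathbf r$ satisfies

$$(1-\mu)v(\mathbf k)-S(\mathbf k)=(1-\mu)\sigma^2+\|\mathbf k\|^2+\mathbf r^T\mathbf k-\|\mathbf y\|^2/N. \tag{5}$$

By (4), this quantity vanishes at $(\hat\lambda,\hat{\mathbf h})$. Put $\mathbf M=\mathbf K(\mathbf R+\hat\lambda\mathbf I)\succeq\mathbf 0$, so that $\mathbf h_\lambda=\mathbf M\hat{\mathbf h}$. Subtracting the two instances of (5) gives

$$F(\lambda)=(\hat\lambda-\lambda)\sigma^2+\hat{\mathbf h}^T(\mathbf M^2-\mathbf I)\hat{\mathbf h}+\hat{\mathbf h}^T(\mathbf R+\hat\lambda\mathbf I)(\mathbf M-\mathbf I)\hat{\mathbf h}.$$

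All the matrices commute, and $\mathbf M-\mathbf I=(\hat\lambda-\lambda)\mathbf K$. Hence each of the three terms is zero or has the sign of $\hat\lambda-\lambda$. The matrix $\mathbf M^2-\mathbf I$ is semidefinite, and $(a-1)^2\le|a^2-1|$ for $a\ge0$. Therefore

$$\|(\mathbf M-\mathbf I)\hat{\mathbf h}\|^2\le|\hat{\mathbf h}^T(\mathbf M^2-\mathbf I)\hat{\mathbf h}|\le|F(\lambda)|.\qquad∎$$

### B. An Oracle Inequality

Inequality (3) holds for all $\lambda$ at once. We therefore only need moments at one deterministic $\lambda$, with no union bound and no assumption of light tails. Define the variance and bias terms

$$\mathcal V_\lambda=\frac vN\operatorname{trace}(\mathbf R\mathbf K^2),\qquad \mathcal B_\lambda=\lambda\,\mathbf h^T\mathbf K\mathbf h .$$

**Theorem 1:** Suppose that $\kappa=\max\{3,\,\mathrm E\,n^4/\sigma^4\}$ is finite. For every $\mathbf X$ and every $\mathbf h$,

$$\mathrm E\|\hat{\mathbf h}-\mathbf h\|^2\le\inf_{\lambda>0}\left\{4\mathcal V_\lambda+10\mathcal B_\lambda+2v\left[\frac1{N\lambda}+2\lambda+\frac{\operatorname{trace}(\mathbf R\mathbf K)}N+\sqrt{\frac\kappa N}\right]\right\}. \tag{6}$$

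*Proof:* Fix $\lambda$. The vector $\boldsymbol\xi=\mathbf X^T\mathbf e/N$ has zero mean and covariance $v\mathbf R/N$, and

$$\boldsymbol\delta:=\mathbf h_\lambda-\mathbf h=\mathbf K(\boldsymbol\xi-\lambda\mathbf h).$$

We have $S(\mathbf h_\lambda)=\|\mathbf e\|^2/N-2\boldsymbol\xi^T\boldsymbol\delta+\boldsymbol\delta^T\mathbf R\boldsymbol\delta$. Substituting $\boldsymbol\xi=\mathbf K^{-1}\boldsymbol\delta+\lambda\mathbf h$ gives

$$F(\lambda)=\left(v-\frac{\|\mathbf e\|^2}N\right)+\|\boldsymbol\delta\|^2+2\mathbf h^T\boldsymbol\delta-\lambda v+\boldsymbol\delta^T\mathbf K^{-1}\boldsymbol\delta .$$

Since $\mathrm E\,e_1^4=3\|\mathbf h\|^4+6\|\mathbf h\|^2\sigma^2+\mathrm E\,n^4\le\kappa v^2$, the first term has mean absolute value at most $v\sqrt{\kappa/N}$. Using $\lambda\mathbf K\preceq\mathbf I$, $\mathbf K\mathbf R\mathbf K\preceq\mathbf K$ and $\mathcal B_\lambda\le v$, the other terms satisfy

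$$\begin{aligned}
\mathrm E\|\boldsymbol\delta\|^2&\le\mathcal V_\lambda+\mathcal B_\lambda,\\
2\,\mathrm E|\mathbf h^T\boldsymbol\delta|&\le2\mathcal B_\lambda+2\sqrt{\frac{v\mathcal B_\lambda}{N\lambda}}\le3\mathcal B_\lambda+\frac v{N\lambda},\\
\mathrm E\,\boldsymbol\delta^T\mathbf K^{-1}\boldsymbol\delta&=\frac vN\operatorname{trace}(\mathbf R\mathbf K)+\lambda\mathcal B_\lambda\le\frac vN\operatorname{trace}(\mathbf R\mathbf K)+\lambda v .
\end{aligned}$$

By Lemma 1, $\|\hat{\mathbf h}-\mathbf h\|^2\le2\|\boldsymbol\delta\|^2+2|F(\lambda)|$. Taking expectations proves (6). ∎

### C. Noisy versus Exact Inputs

Fix $\beta>0$ and let $m=\lfloor N/2\rfloor$. Let $\mathbf X$ have diagonal entries $X_{ii}=\sqrt N\,e^{-\beta i}$ and zeros elsewhere, so that the eigenvalues of $\mathbf R$ are $\gamma_i=e^{-2\beta i}$. For $s>0$, define

$$\Theta_s=\Big\{\mathbf h:\sum_i e^{2si}h_i^2\le1\Big\},\qquad\theta(s)=\frac s{s+\beta}.$$

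Let $\mathrm{MSE}_s$ be the largest MSE of an estimator over $\Theta_s$. In this subsection $N\to\infty$, and $c$ denotes positive constants that do not depend on $N$.

**Theorem 2:** For this design, let $n$ have a fixed Gaussian law, or a fixed scaled Student law with $q>4$ degrees of freedom.

a) With noisy inputs, BLS has $\mathrm{MSE}_s=O(N^{-\theta(s)})$ for every $s\in(0,\beta]$. With either noisy or exact inputs, every estimator has $\mathrm{MSE}_s\ge cN^{-\theta(s)}$, even if it knows $s$.

b) With exact inputs, let $0<s<s'$ and $\Delta=\theta(s')-\theta(s)$. Every estimator with $\mathrm{MSE}_{s'}=O(N^{-\theta(s')})$ satisfies, for large $N$,

$$\mathrm{MSE}_s\ge c\left(\frac{\Lambda_N}N\right)^{\theta(s)},\qquad \Lambda_N=\begin{cases}\log N&\text{(Gaussian)},\\ N^{2\Delta/(q+1)}&\text{(Student)}.\end{cases} \tag{7}$$

c) If $n$ is Gaussian and $\beta<s<s'$, then b) also holds with noisy inputs.

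*Proof:* Write $\theta=\theta(s)$, and let $\mathbf i_j$ be the $j$-th coordinate vector.

*Part a).* Take $\lambda=N^{\theta-1}$ in (6). Since $s\le\beta$, we have $\lambda/(\gamma_i+\lambda)\le(\lambda/\gamma_i)^{s/\beta}$. Hence $\mathcal B_\lambda\le\lambda^{s/\beta}=N^{-\theta}$ on $\Theta_s$. Summing two geometric series, and using $v\le\sigma^2+1$,

$$\mathcal V_\lambda\le\frac v{N\lambda}\sum_i\min\Big\{\frac\lambda{\gamma_i},\frac{\gamma_i}\lambda\Big\}=O(N^{-\theta}).$$

Moreover, $\operatorname{trace}(\mathbf R\mathbf K)=O(\log N)$ and $\theta\le1/2$. The bracket in (6) is thus $O(N^{-\theta})$, which proves the upper bound.

All the lower bounds use the following construction. Given $t_N$ with $c\le t_N=o(\sqrt N)$, let $j$ be the smallest integer such that $t:=\sqrt N e^{-(\beta+s)j}\le t_N$, and put $a=e^{-sj}$. For large $N$ we have $2\le j\le m$, and

$$a\,\mathbf i_j\in\Theta_s,\qquad X_{jj}\,a=t,\qquad a^2\asymp(t_N^2/N)^\theta. \tag{8}$$

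First take $t_N=1$. The responses $\pm a\mathbf i_j$ give the same residual law, and their data differ only by a shift of at most $2$ in $y_j$. Without input noise, the total variation distance between the two data laws is bounded away from one. Adding the input noise cannot increase it. Hence $\mathrm{MSE}_s\ge ca^2$.

*Part b).* Take $t_N^2=\sigma^2\Delta\log N$ in the Gaussian case, and $t_N^2=\Lambda_N$ in the Student case. In both cases the density $p$ of $n$ satisfies

$$p(x)/p(x+t)=O(N^\Delta)\quad\text{uniformly for }|x|\le1,\ 0\le t\le t_N. \tag{9}$$

Let $\Pr_0$ and $\Pr_1$ be the data laws for $\mathbf h=\mathbf 0$ and $\mathbf h=a\mathbf i_j$. Let $\mathcal A$ be the event that the estimate of $h_j$ is at least $a/4$. By Markov's inequality, (8) and $t_N\to\infty$,

$$\Pr\nolimits_0(\mathcal A)\le16\,\mathrm{MSE}_{s'}/a^2=o(N^{-\Delta}). \tag{10}$$

Then (9) gives $\Pr_1(\mathcal A\cap\{|y_j-t|\le1\})=o(1)$. Consequently, $\Pr_1(\mathcal A^c)\ge\Pr(|n|\le1)-o(1)$, and $\mathrm{MSE}_s\ge ca^2$.

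*Part c).* Keep the Gaussian choice of $t_N$ and the event $\mathcal A$. With $b=e^{-s'}/2$, now let $\Pr_0$ and $\Pr_1$ correspond to

$$\mathbf h^{(0)}=b\,\mathbf i_1\in\Theta_{s'},\qquad \mathbf h^{(1)}=\sqrt{b^2-a^2/4}\;\mathbf i_1+\frac a2\,\mathbf i_j\in\Theta_s .$$

These responses have the same norm, and hence the same $v$. Since $\theta>1/2$, we have $Na^4\to0$, so that

$$\mathrm E_0\left(\frac{d\Pr_1}{d\Pr_0}\right)^2=\exp\frac{\|\mathbf X(\mathbf h^{(1)}-\mathbf h^{(0)})\|^2}v\le\exp\frac{t_N^2/4+O(Na^4)}{\sigma^2}=O(N^\Delta).$$

The bound (10) still holds, and the Cauchy–Schwarz inequality gives $\Pr_1(\mathcal A)=o(1)$. Again $\mathrm{MSE}_s\ge ca^2$. ∎

*Remark 5:* Take $s<s'\le\beta$. With noisy inputs, BLS is rate optimal on both classes. With exact inputs no estimator is, even if it knows $s$, $s'$ and the law of $n$. The gain concerns adaptation only, since for a known class the two models have the same minimax rate. For Gaussian noise, part c) shows that no estimator is rate optimal on an interval $(0,\beta']$ larger than the one covered by BLS.

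## III. CERTIFYING THE ESTIMATION ERROR

In this section $n$ is Gaussian, $m\ge2$, and $d=\operatorname{rank}\mathbf X\le N/2$. The rank condition holds, for instance, if each input vector is used twice. The dimension $m$ can be arbitrarily large.

### A. The Optimal Size of a Confidence Set

Rotate the coordinates so that $\mathbf R=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$ with $\gamma_1\ge\dots\ge\gamma_m$. The variance of the $i$-th LS coordinate is $\varepsilon_i^2=v/(N\gamma_i)$, taken to be infinite for $i>d$. Define

$$T_j=\sum_{i>j}h_i^2,\qquad V_j=\sum_{i\le j}\varepsilon_i^2,\qquad L_j=\Big(\sum_{i\le j}\varepsilon_i^2h_i^2\Big)^{1/2},$$

$$W=\Big(\sum_{i\le m}\varepsilon_i^4\Big)^{1/2},\qquad\tau=\frac v{\sqrt N}.$$

Here $T_j+V_j$ is the MSE of LS truncated after $j$ coordinates.

Fix $0<\alpha\le1/10$. A confidence set $\mathcal C$ is *honest* if $\Pr_{\mathbf h}(\mathbf h\in\mathcal C)\ge1-\alpha$ for every $\mathbf h\in\mathbb R^m$. We measure its size over the responses whose tails are no heavier than those of $\mathbf h$:

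$$\mathcal H(\mathbf h)=\{\mathbf k:T_j(\mathbf k)\le T_j(\mathbf h)\text{ for all }j\ge0\},$$

$$\operatorname{size}(\mathcal C,\mathbf h)=\sup_{\mathbf k\in\mathcal H(\mathbf h)}\mathrm E_{\mathbf k}\big[\operatorname{diam}(\mathcal C)^2\big].$$

**Theorem 3:** Under the assumptions of this section, let

$$\Phi(\mathbf h)=\min_{0\le j\le d}\Big\{T_j+V_j+\min\{W,\;L_j+\tau\}\Big\}. \tag{11}$$

a) With noisy inputs, there is an honest ball such that $\operatorname{size}(\mathcal C,\mathbf h)\le C_\alpha\Phi(\mathbf h)$ for all $\mathbf h$ simultaneously. The constant $C_\alpha$ depends only on $\alpha$.

b) With noisy inputs, every honest set satisfies $\operatorname{size}(\mathcal C,\mathbf h)\ge\Phi(\mathbf h)/40$ for every $\mathbf h$.

c) With exact inputs, a) and b) hold with $v=\sigma^2$ and with $\Phi$ replaced by

$$\Phi_0(\mathbf h)=\min_{0\le j\le d}\{T_j+V_j\}+W.$$

Part c) is a version of the results in [9]–[11] and is included for comparison. Input noise raises the residual variance from $\sigma^2$ to $v$. In return, it replaces $W$ by $\min\{W,L_j+\tau\}$. The term $W$ involves every direction, and is infinite if $d<m$. The term $L_j+\tau$ does not involve the eigenvalues of the discarded directions.

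### B. Balanced Truncation and the Upper Bound

We apply the balancing idea to truncated LS. Algorithm 1 starts from coordinate estimates $z_i$ and an estimate $w$ of $\|\mathbf h\|^2$, and retains coordinates until the energy $w$ is used up. It resembles the early stopping rule of [18], which monitors the residual energy at the output. Here we monitor the unexplained energy of $\mathbf h$ itself.

---

**Algorithm 1** Balanced Truncation.

**Input:** Estimates $z_1,\dots,z_d$ and $w$, noise bounds $0\le\hat P_0\le\dots\le\hat P_d$, and level $\alpha$.

**Output:** Center $\tilde{\mathbf h}$ and radius $\hat\varrho$.

1. Set $D_j=w-\sum_{i\le j}z_i^2$ for $j=0,\dots,d$.
2. Set $\tilde h_i=\operatorname{sign}(z_i)\min\{|z_i|,\sqrt{(D_{i-1})_+}\}$ for $i\le d$, and $\tilde h_i=0$ for $i>d$.
3. Set $\hat\Psi=\min_j\max\{D_j,\hat P_j\}$.
4. Set $\hat\varrho^2=12\hat\Psi/(\alpha c_0)$, where $c_0=(\alpha/32)^2$.

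---

The next lemma needs neither independence nor Gaussianity, and it allows $\mathbf h\in\ell^2$.

*Lemma 2:* Suppose that positive numbers $A,P_0,\dots,P_d$ satisfy, for each $j$,

$$\mathrm E\sum_{i\le j}(z_i-h_i)^2\le P_j,\qquad\mathrm E|D_j-T_j|\le P_j+2\sqrt{P_jT_j}, \tag{12}$$

$$\Pr(\hat P_j<P_j)\le\alpha/4,\qquad\mathrm E\hat P_j\le AP_j. \tag{13}$$

Let $\Psi=\min_j\{T_j+P_j\}$. Then

$$\mathrm E\|\tilde{\mathbf h}-\mathbf h\|^2\le6\Psi,\qquad\mathrm E\hat\Psi\le(A+2)\Psi,\qquad\Pr(\|\tilde{\mathbf h}-\mathbf h\|\le\hat\varrho)\ge1-\alpha.$$

*Proof:* Let $\mathbf z^{(j)}=[z_1,\dots,z_j,0,\dots]^T$. We first prove the counterpart of Lemma 1,

$$\|\tilde{\mathbf h}-\mathbf z^{(j)}\|^2\le|D_j|. \tag{14}$$

Note that $\tilde h_i^2=(D_{i-1})_+-(D_i)_+$. If $D_j\ge0$, the first $j$ coordinates of the two vectors agree, and $\sum_{i>j}\tilde h_i^2\le D_j$. If $D_j<0$, both vectors vanish after coordinate $j$, and

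$$\sum_{i\le j}(z_i-\tilde h_i)^2\le\sum_{i\le j}(z_i^2-\tilde h_i^2)=w-D_j-w_+\le-D_j.$$

This proves (14).

At an index attaining $\Psi$, (12) gives $\mathrm E|D_j|\le2\Psi$ and $\mathrm E\|\mathbf z^{(j)}-\mathbf h\|^2\le\Psi$. The first claim follows from (14). The second follows from $\hat\Psi\le|D_j|+\hat P_j$.

For the coverage, we show that $\hat\Psi\ge c_0\Psi$ with probability at least $1-\alpha/2$. Let $l$ be the first index with $P_l>c_0\Psi$, or $l=d+1$ if there is none.

- If $l\le d$, then outside an event of probability $\alpha/4$ we have $\hat P_j\ge\hat P_l\ge P_l>c_0\Psi$ for all $j\ge l$.
- If $l\ge1$, then $P_{l-1}\le c_0\Psi$. Thus $T_{l-1}\ge\Psi/2$ and $P_{l-1}\le2c_0T_{l-1}$. By (12) and Markov's inequality,
$$\Pr(D_{l-1}<T_{l-1}/2)\le4c_0+4\sqrt{2c_0}\le8\sqrt{c_0}=\alpha/4.$$
Outside this event, $D_j\ge D_{l-1}\ge\Psi/4\ge c_0\Psi$ for all $j<l$.

Finally, Markov's inequality gives $\|\tilde{\mathbf h}-\mathbf h\|^2\le12\Psi/\alpha$ with probability at least $1-\alpha/2$. A union bound completes the proof. ∎

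*Proof of the upper bounds in Theorem 3:* Let $z_i=r_i/\gamma_i$, $i\le d$, be the LS coordinates. The errors $\zeta_i=z_i-h_i$ are independent $\mathcal N(0,\varepsilon_i^2)$. The LS residual sum of squares $Q$ has law $v\chi^2_\nu$, where $\nu=N-d\ge N/2$.

Put $\hat v=Q/\nu$, and let $\bar v$ be $Q$ divided by the $\alpha/8$ quantile of $\chi^2_\nu$. The ratio of that quantile to $\nu$ is positive and tends to one, so it is bounded below in $\nu$. Therefore

$$\mathrm E|\hat v-v|\le v\sqrt{2/\nu}\le2\tau,\qquad\Pr(\bar v<v)=\alpha/8,\qquad\mathrm E\bar v\le A_\alpha v,$$

with $A_\alpha$ depending only on $\alpha$. Below, a bar means that $v$ is replaced by $\bar v$. We run Algorithm 1 with two choices of $w$.

*1) Energy from the residual variance.* Take $w=\hat v-\sigma^2$. Then

$$D_j-T_j=(w-\|\mathbf h\|^2)-2\sum_{i\le j}h_i\zeta_i-\sum_{i\le j}\zeta_i^2, \tag{15}$$

so (12) holds with $P_j=V_j+2L_j+2\tau$. Choose

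$$\hat P_j=\big(1+2\sqrt{8/\alpha}\big)\bar V_j+2\Big(\sum_{i\le j}\bar\varepsilon_i^2z_i^2\Big)^{1/2}+2\bar\tau. \tag{16}$$

Since $\mathrm E\sum_{i\le j}\varepsilon_i^2\zeta_i^2\le V_j^2$, the triangle and Markov inequalities give

$$L_j\le\Big(\sum_{i\le j}\varepsilon_i^2z_i^2\Big)^{1/2}+\sqrt{8/\alpha}\;V_j$$

with probability at least $1-\alpha/8$. Together with $\bar v\ge v$, this implies $\hat P_j\ge P_j$. By Cauchy–Schwarz, the square root in the middle term of (16) has mean at most $\sqrt{A_\alpha(L_j^2+V_j^2)}$. Thus (13) holds with $A$ depending only on $\alpha$.

*2) Energy from the LS estimate.* If $d=m$, take $w=\sum_iz_i^2-V_m\hat v/v$. This is computable because $V_m/v$ is known. Then

$$D_j-T_j=2\sum_{i>j}h_i\zeta_i+\sum_{i>j}(\zeta_i^2-\varepsilon_i^2)-V_j-V_m\Big(\frac{\hat v}v-1\Big).$$

We have $\varepsilon_i^2\le W$ and $V_m\le\sqrt m\,W\le\sqrt\nu\,W$. It follows that

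$$\mathrm E|D_j-T_j|\le2\sqrt{WT_j}+V_j+2\sqrt2\,W.$$

Hence (12) and (13) hold with $P_j=V_j+3W$ and $\hat P_j=\bar V_j+3\bar W$. This construction does not use the relation between $v$ and $\mathbf h$, so it proves the upper bound in c). If $d<m$, that bound is trivial.

With noisy inputs, construct the available balls with $\alpha/2$ in place of $\alpha$, and keep the smaller one. It is honest by the union bound. Its expected squared diameter at any $\mathbf k$ is at most $\Phi(\mathbf k)$ times a constant depending only on $\alpha$.

It remains to show that $\Phi(\mathbf k)\le\frac32\Phi(\mathbf h)$ for $\mathbf k\in\mathcal H(\mathbf h)$. The quantities $v,T_j,V_j,W,\tau$ are no larger at $\mathbf k$ than at $\mathbf h$. With the $\varepsilon_i$ evaluated at $\mathbf h$ and $\varepsilon_0=0$, summation by parts gives

$$L_j(\mathbf k)^2\le\sum_{l=0}^{j-1}(\varepsilon_{l+1}^2-\varepsilon_l^2)\,T_l(\mathbf k)\le L_j(\mathbf h)^2+\varepsilon_j^2\,T_j(\mathbf h).$$

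Therefore $L_j(\mathbf k)\le L_j(\mathbf h)+\frac12\big(V_j(\mathbf h)+T_j(\mathbf h)\big)$, as required. ∎

### C. The Lower Bound

We use Assouad's hypercube method and Ingster's mixture method [19], [20]. The hypotheses must have equal or nearly equal norms, since the residual variance would otherwise distinguish them.

*Proof of the lower bounds in Theorem 3:* Let $\mathcal C$ be honest, and fix a finite $\rho$ with $0<\rho\le\Phi(\mathbf h)/4$. It suffices to prove that $\operatorname{size}(\mathcal C,\mathbf h)\ge\rho/10$.

Let $j\le d$ be the largest index with $V_j\le\rho$. By (11), $T_j+\min\{W,L_j+\tau\}\ge3\rho$. Thus

$$T_j\ge\rho,\qquad\text{or else}\qquad W>2\rho\ \text{ and }\ L_j+\tau>2\rho. \tag{17}$$

Since $T_m=0$ and $W\le V_m$, in either case $j<m$ and $V_{j+1}>\rho$.

*Case 1: $j\ge1$ and $T_j\ge\rho$.* We have $\sum_{i=2}^{j+1}\varepsilon_i^2\ge V_{j+1}/2>\rho/2$. We can therefore choose $0\le a_i\le\varepsilon_i$ with $\sum_{i=2}^{j+1}a_i^2=\rho/2$. Consider the vertices

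$$\mathbf k=\Big[\sqrt{\|\mathbf h\|^2-\rho/2},\ \pm a_2,\dots,\pm a_{j+1},\ 0,\dots,0\Big]^T .$$

They all have norm $\|\mathbf h\|$, and they belong to $\mathcal H(\mathbf h)$ because $T_j\ge\rho$.

Draw the signs uniformly at random. Even when the other signs are revealed, any guess of the $i$-th sign is wrong with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. Every vertex-valued estimator thus has average MSE at least $0.158\cdot2\rho$.

Now use the estimator that returns a vertex in $\mathcal C$, or a fixed vertex if there is none. Its squared error is at most $\operatorname{diam}(\mathcal C)^2$ when $\mathbf k\in\mathcal C$, and it never exceeds $2\rho$. Hence

$$\operatorname{size}(\mathcal C,\mathbf h)\ge2\rho\,(0.158-\alpha)\ge\rho/10.$$

*Case 2: $j=0$ or $T_j<\rho$.* Let $l=\max\{j,1\}$, so that $l<m$, and put

$$\mathbf g=\big[h_1,\dots,h_{l-1},\sqrt{T_{l-1}},0,\dots,0\big]^T.$$

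Then $\mathbf g\in\mathcal H(\mathbf h)$ and $\|\mathbf g\|=\|\mathbf h\|$. Define

$$\omega_i=\min\{\varepsilon_i^2,\rho\},\qquad\Omega=\sum_{i\le l}\omega_ig_i^2,\qquad W_*^2=\sum_{i>l}\varepsilon_i^4.$$

We claim that

$$W_*\ge\rho,\qquad\text{and either }\ \tau\ge\rho\ \text{ or }\ \Omega\ge\rho^2. \tag{18}$$

If $j=0$, all the $\varepsilon_i^2$ exceed $\rho$, while $\Omega=\rho T_0$ and $L_0=0$. If $j\ge1$, the second alternative in (17) holds, $W_*^2\ge W^2-V_j^2\ge3\rho^2$, and $\Omega\ge L_j^2$. In both situations (18) follows from (17).

Set $\eta=2/5$. We hide an energy $\eta\rho$ in the coordinates $i>l$, by taking $a_i^2=\eta\rho\,\varepsilon_i^4/W_*^2$. If $\gamma_m=0$, we instead take $a_m^2=\eta\rho$ and set the other $a_i$ to zero. In both situations,

$$\sum_{i>l}a_i^2=\eta\rho,\qquad\sum_{i>l}a_i^4/\varepsilon_i^4\le\eta^2 .$$

The alternatives are $\mathbf g'+\sum_{i>l}\pm a_i\mathbf i_i$, where $\mathbf g'$ is supported on the first $l$ coordinates. They are all at squared distance at least $\eta\rho$ from $\mathbf g$, and they share a residual variance $v'$. We choose $\mathbf g'$ so that $v'\ge v$ and the Kullback–Leibler divergence satisfies

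$$\mathrm{KL}\big(\mathcal N(\mathbf X\mathbf g',v'\mathbf I)\,\big\|\,\mathcal N(\mathbf X\mathbf g,v\mathbf I)\big)\le\eta^2/2. \tag{19}$$

- If $\tau\ge\rho$, take $\mathbf g'=\mathbf g$. Then $x=v'/v-1$ lies in $[0,\eta/\sqrt N]$, and the divergence is $\frac N2\big(x-\log(1+x)\big)\le\eta^2/4$.
- Otherwise $\Omega\ge\rho^2$, and we take $g_i'=(1-t\omega_i)g_i$. For $0\le t\le\eta\rho/\Omega$ we have $t\omega_i\le1$, and so $\|\mathbf g\|^2-\|\mathbf g'\|^2\ge t\Omega$. By continuity, some $t$ in this interval removes exactly the energy $\eta\rho$. Then $v'=v$, and the divergence is $\frac{t^2}2\sum_{i\le l}\omega_i^2g_i^2/\varepsilon_i^2\le t^2\Omega/2\le\eta^2/2$.

Let $\Pi$ be the uniform mixture of the data laws of the alternatives. Its $\chi^2$ divergence from $\mathcal N(\mathbf X\mathbf g',v'\mathbf I)$ is

$$\prod_{i>l}\cosh\big(N\gamma_ia_i^2/v'\big)-1\le e^{\eta^2/2}-1\le\eta^2 .$$

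Total variation is at most $\frac12\sqrt{\chi^2}$ and at most $\sqrt{\mathrm{KL}/2}$. With (19), the total variation distance between $\Pi$ and $\Pr_{\mathbf g}$ is therefore at most $\eta$.

Under $\Pi$, the set $\mathcal C$ contains an alternative with probability at least $1-\alpha$. Under $\Pr_{\mathbf g}$, it thus contains both $\mathbf g$ and an alternative with probability at least $1-2\alpha-\eta\ge2/5$. Hence

$$\mathrm E_{\mathbf g}\big[\operatorname{diam}(\mathcal C)^2\big]\ge\tfrac25\,\eta\rho\ge\rho/10.$$

This proves b).

With exact inputs, repeat the argument with $\tau=\infty$, which turns $\Phi$ into $\Phi_0$. In Case 2 take $\mathbf g'=\mathbf g$. The divergence in (19) is then zero, because $v'=v=\sigma^2$. If $\Phi_0=\infty$, let $\rho\to\infty$. ∎

### D. Further Comments

*Remark 6:* The center of the first ball is a useful estimator by itself. By (14) and (15),

$$\mathrm E\|\tilde{\mathbf h}-\mathbf h\|^2\le4\min_{0\le j\le d}\{T_j+V_j+L_j+\tau\},$$

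with no logarithmic factor and no condition on the decay of the spectrum. The ball also certifies any other estimate. For BLS, it gives $\|\hat{\mathbf h}-\mathbf h\|\le\|\hat{\mathbf h}-\tilde{\mathbf h}\|+\hat\varrho$ with probability at least $1-\alpha$.

*Remark 7:* The cost of an imperfectly known noise level can also be determined. Suppose that $\sigma^2\in[\sigma_0^2-b,\sigma_0^2]$ with $0\le b<\sigma_0^2$, and that honesty and size are taken uniformly over this interval. Then parts a) and b) of Theorem 3 hold with $v=\sigma_0^2+\|\mathbf h\|^2$ and $\tau=b+v/\sqrt N$. For the upper bound, $w=\hat v-\sigma_0^2$ has an additional error of at most $b$. For the lower bound, use the variance $\sigma_0^2$ throughout, except when $\tau\ge\rho$ in Case 2. There, give the alternatives the measurement noise variance $\sigma_0^2-\min\{b,\eta\rho\}$, which keeps $v'/v-1$ in $[0,\eta/\sqrt N]$.

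## IV. EXAMPLES

### A. Polynomially Ill-Posed Designs

Let $n$ be Gaussian, $\gamma_i=i^{-2\beta}$ for $i\le d=\lfloor N/2\rfloor$, and $m>d$. On the Sobolev ball $\sum_ii^{2s}h_i^2\le1$ we have

$$T_j\le j^{-2s},\qquad V_j\asymp j^{2\beta+1}/N,\qquad L_j^2=O\big(\max\{1,j^{2\beta-2s}\}/N\big).$$

Taking $j\asymp N^{1/(2s+2\beta+1)}$ bounds $\Phi$ by a multiple of

$$N^{-2s/(2s+2\beta+1)}+N^{-1/2}. \tag{20}$$

Conversely, $\mathbf h=j^{-s}\mathbf i_j$ has $\Phi(\mathbf h)\ge\min\{j^{-2s},V_j\}+\tau$, and $\mathcal H(\mathbf h)$ lies in the Sobolev ball. By Theorem 3, (20) is the optimal order of the worst-case expected squared diameter on this ball. A single honest procedure attains it for all $s>0$.

For $s\le\beta+1/2$, (20) is the classical minimax MSE rate with exact inputs and known $s$. With noisy inputs, this accuracy is thus achieved and certified, and the coverage requires no assumption on $\mathbf h$. With exact inputs, every honest set has infinite size.

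### B. Nonparametric Berkson Regression

An ill-posed design and noisy inputs arise together in the Berkson model [21], [22]

$$y=f(x+u)+n.$$

Let $x,u,n$ be independent, with $x$ observed and uniform on $\mathbb R/\mathbb Z$. Let $u$ have a known symmetric density with nonzero Fourier coefficients, and let $n$ have zero mean and known variance $\sigma^2$. Assume that $|f|\le M$ and $\mathrm E\,n^4\le M^4$ for a known $M$.

Expand $f=\sum_ih_i\phi_i$ in the real trigonometric basis, ordered by frequency. Let $b_i$ be the Fourier coefficient of the density of $u$ at the frequency of $\phi_i$. Define $T_j,V_j,L_j,\tau$ as before, with $\gamma_i=b_i^2$ and $v=2M^2$.

*Corollary 1:* From $N$ independent observations one can construct an $L^2$ ball that contains every such $f$ with probability at least $1-\alpha$. Its expected squared diameter is at most $C_\alpha\min_{0\le j\le N}\{T_j+V_j+L_j+\tau\}$.

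*Proof:* Take $d=N$ and

$$z_i=\frac1{Nb_i}\sum_{k=1}^Ny_k\phi_i(x_k),\qquad w=\frac1N\sum_{k=1}^Ny_k^2-\sigma^2 .$$

Since $x+u$ is uniform and independent of $u$, and $u$ is symmetric, we have $\mathrm Ez_i=h_i$ and $\mathrm Ew=\|\mathbf h\|^2$. From $\mathrm E[y^2\mid x]\le v$ and orthonormality,

$$\operatorname{Var}\Big(\sum_ic_iz_i\Big)\le\sum_ic_i^2\varepsilon_i^2\quad\text{for all }c_1,\dots,c_d.$$

Also $\mathrm Ey^4\le16M^4$, so $\mathrm E\big|w-\|\mathbf h\|^2\big|\le2\tau$. These are the only properties used in (15) and (16). Lemma 2 therefore applies, with $\bar v=v$. ∎

On Sobolev balls, the bound has order at most (20) if $|b_i|\asymp i^{-\beta}$. For wrapped Gaussian $u$, taking $j$ to be a small multiple of $\sqrt{\log N}$ gives $O((\log N)^{-s})$ for every $s>0$.

For comparison, consider the deconvolution model $y=\mathrm E_u[f(x+u)]+n$ with Gaussian $n$. It has the same regression function and less noise. There, $f=0$ and $f=M\cos(2\pi kx)$ become indistinguishable as $k\to\infty$. Every set that is honest over $|f|\le M$ thus has diameter at least $M/\sqrt2$ at $f=0$, with probability at least $1-2\alpha$, for every $N$.

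## V. CONCLUSIONS

When the noise levels are known, the residual variance of a linear model with noisy inputs measures the energy of the response, including the part that the known inputs do not excite. This turns BLS into a regularization method with no tuning parameter. On an exponentially ill-posed design, it adapts better than any estimator can with exact inputs. For Gaussian noises, $m\ge2$ and rank at most $N/2$, formula (11) gives the optimal size of honest confidence sets up to constants.

The results have two limitations. The bound (6) contains a term of order $N^{-1/2}$, so it is not sharp in the well-conditioned regime studied in [3]. The constants in the confidence radius are also conservative, and we have not evaluated them numerically. Sharp constants and multiple outputs are natural next steps.
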